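\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newproof{pf}{Proof}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{A folk theorem for the learning curves of Q-learning in the repeated harmony game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Additional rewards can turn a social dilemma into a harmony game, in which cooperation is dominant and best for both agents. We ask which time courses of the average reward two independent $\epsilon$-greedy Q-learners can then produce. We prove that they can follow any prescribed closed curve of feasible, individually rational rewards forever, to any accuracy and up to a change of speed, provided that they are patient, explore rarely, and have a long enough memory. Under Robbins--Monro learning rates, this happens with positive probability from every initial Q-function. If the rates are small, it happens with probability close to one from an open set of Q-functions. Conversely, averages over long windows eventually stay near the individually rational set. We also construct plateaus whose duration is doubly exponential in the memory length. The results hold for every harmony game, even when the two agents receive identical rewards, and for every prisoner's dilemma.
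\end{abstract}

\maketitle

\section{Introduction}

A designer who wants learning agents to cooperate can pay them until cooperation is dominant and mutual cooperation is the best outcome for both. The result is a harmony game. Komatsu \cite{Komatsu} showed that the Bellman optimality equation of the repeated harmony game can still have three symmetric memory-1 solutions: All-C, Win-stay Lose-shift, and the Frequent Handshake (FH) strategy, which defects at every other step. Q-learning reached all three in simulations. That study closed by pointing out that observed defection may be hard to attribute either to a learned strategy or to incomplete relaxation. This raises the question of which time courses of the reward Q-learning can produce at all.

Most theoretical work concerns the points at which learning can stop. For the prisoner's dilemma, such points were studied for memory 1 by Usui and Ueda \cite{Usui} and Meylahn and Janssen \cite{MJ}, and for memory 2 by Ueda \cite{Ueda}. The closest result to ours is that of Ashkenazi-Golan et al.~\cite{AMPP}. Building on the bounded-memory folk theorem \cite{BCS}, they showed that Q-learners can lock in, approximately, any feasible and strictly individually rational reward. This corresponds to a constant learning curve. Non-convergent behavior has been found in models of memoryless Q-learning in the prisoner's dilemma \cite{Wunder,Goll}, and a constant learning rate causes random transitions between memory-1 strategies \cite{MS}. Andrade et al.~\cite{AFP1,AFP2} proved that replicator dynamics can imitate arbitrary flows and computations, by designing a large reward matrix for the purpose.

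In this study, the game is given, and the algorithm is ordinary Q-learning with simultaneous, sampled updates. We show that patient agents with rare exploration and long memory can trace any closed curve of feasible, individually rational rewards forever, approximately and up to a change of speed. This occurs with positive probability even when the learning rate tends to zero. A simple converse shows that, for averages over long windows, the individually rational set cannot be enlarged. Hence no choice of harmony-game rewards guarantees convergence for all memory lengths and hyperparameters.

We define the model in Sec.~\ref{model} and state the results in Sec.~\ref{results}. Sec.~\ref{construction} constructs strategies whose nearly indifferent states act as logic gates, and Sec.~\ref{dynamics} shows that Q-learning operates these gates. Sec.~\ref{summary} summarizes the study. Two probability estimates are proved in \ref{app_rates} and \ref{app_reward}.

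\section{Model \label{model}}

\subsection{Game and learning rule}

Agents A and B choose from the same set of $\nu$ actions. An agent who plays $a$ against $b$ receives $r(a,b)$. We assume that there are actions $C$ and $D$ such that
\begin{equation}
r(a,D)\le r(a,b)\ \ \text{for all } a,b,\qquad r(C,C)>u:=\max_a r(a,D). \label{H}
\end{equation}
For $\nu=2$, write $R,S,T,P$ for $r(C,C),r(C,D),r(D,C),r(D,D)$. Every harmony game ($R>T>P$, $R>S>P$) satisfies Eq.~(\ref{H}) with $u=S$, and every prisoner's dilemma satisfies it with $u=P$. Let $G=\max|r|$. The set of feasible, individually rational rewards is
\[
W=\bigl\{v\in\conv\{(r(a,b),r(b,a))\}:\ v_A,v_B\ge u\bigr\}.
\]

The state $s_t$ consists of the last $n$ joint actions, and play is never reset. Each agent independently takes its greedy action with probability $1-\epsilon$ and a uniformly random action otherwise. Ties are broken by any fixed rule. After the joint action $(a_t,b_t)$, agent A updates
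\[
Q_A(s_t,a_t)\leftarrow(1-\alpha_t)Q_A(s_t,a_t)+\alpha_t\bigl[r(a_t,b_t)+\gamma\max_aQ_A(s_{t+1},a)\bigr],
\]
and agent B does likewise. The rates $\alpha_t\in(0,1]$ are deterministic and nonincreasing. They are either constant or \emph{Robbins--Monro}, that is, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

We measure \emph{learning time} $\tau$ by giving step $t$ the duration $\alpha_t$. The \emph{learning curve} $\bar r_h(\tau)\in\mathbb R^2$ is the average reward pair over $[\tau,\tau+h]$. For a constant rate, it is the moving average over $h/\alpha$ steps. We consider windows up to $h_n=n\nu^{2n}$ and use the maximum norm.

\subsection{Averaging of the noise}

An \emph{entry} is a single value $Q_A(s,a)$ or $Q_B(s,b)$. Its \emph{target} is the bracket in the update rule, averaged over the opponent's current $\epsilon$-greedy choice. All entries stay bounded.

Let $\mathcal F_t$ be the history before step $t$. A \emph{fluctuation} is a bounded sequence $X_t$ with $E[X_t|\mathcal F_t]=0$, such that $X_t$ is determined within a fixed number of steps after $t$. We will use finitely many fluctuations. Let $\mathcal E_\eta$ be the event that $|\sum\alpha_tX_t|\le\eta$ for each of them over every interval of learning time at most $2$. When we work on $\mathcal E_\eta$, we assume $\alpha_0\le\eta$, and $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in time.

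\begin{lem}\label{noise}
(i) For Robbins--Monro rates, each series $\sum\alpha_tX_t$ converges almost surely, and $\Pr(\mathcal E_\eta)\ge1-\Lambda\sum\alpha_t^2$ for a constant $\Lambda=\Lambda(\eta)$. For a small constant rate $\alpha$, the inequalities of $\mathcal E_\eta$ hold during the first $e^{1/(\Lambda\alpha)}$ steps with probability at least $1-e^{-1/(\Lambda\alpha)}$.

(ii) Fix $H$. Suppose that on $\mathcal E_\eta$ an entry is always updated at step $t+H$ with $\mathcal F_t$-conditional probability in $[\rho,\rho']$. Then, over any bounded learning time $\tau$, the rates of its updates add up to between $\rho\tau-o(1)$ and $\rho'\tau+o(1)$. We say that its frequency lies in $[\rho,\rho']$. Every entry has frequency at least $\rho_0=(\epsilon/\nu)^{2n+1}$.

(iii) On $\mathcal E_\eta$ we have $Q=\tilde Q+o(1)$, where $\tilde Q$ starts at $Q$ and each update replaces $\tilde Q$ by $(1-\alpha_t)\tilde Q+\alpha_t\cdot\mathrm{target}$.
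\end{lem}

\begin{pf}
(i) Splitting the steps into residue classes turns each sum into finitely many martingales. Apply the $L^2$ convergence theorem and Doob's inequality, or Azuma's inequality and a union bound.

(ii) Use the centered indicator of the update at step $t+H$ as a fluctuation. Since the rates are monotone, shifting the index by $H$ costs $O(H\alpha_0)$. Any state can be written in $n$ steps, which gives $\rho_0$.

(iii) Use as a fluctuation the sampled bracket minus the target, set to zero when the entry is not updated. Over a learning time $2/\rho_0$, the difference $Q-\tilde Q$ is multiplied by at most $e^{-1}$. By summation by parts, it gains only $o(1)$ during any part of that time. \qed
\end{pf}

\section{Learning curves of Q-learning \label{results}}

\subsection{Limitation on the learning curve}

\begin{thm}\label{converse}
Assume Eq.~(\ref{H}), $\epsilon>0$, and Robbins--Monro rates. From any initial condition, both components of $\bar r_{h_n}$ almost surely satisfy
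\[
\liminf_{\tau\to\infty}\bar r_{h_n}(\tau)\ge u-\frac{2G}{1-\gamma}\Bigl(\epsilon+\frac{\nu}{n}\Bigr).
\]
\end{thm}

\begin{pf}
By Lemma~\ref{noise}(i), every $\mathcal E_\eta$ holds from some time on. Parts (ii) and (iii) then give $\limsup|Q|\le G/(1-\gamma)$. If $a^*$ attains $u$, then $r(a^*,b)\ge u$ for all $b$. Hence $\mu=\liminf_t\min_sQ(s,a^*)$ satisfies $\mu\ge u+\gamma\mu$, and $V_t(s)=\max_aQ(s,a)\ge u/(1-\gamma)-o(1)$.

Over a window, $\sum\alpha_t[r_t+\gamma V_t(s_{t+1})-Q(s_t,a_t)]$ equals the change in the sum of all entries. It is therefore at least $-2G\nu^{2n+1}/(1-\gamma)-o(1)$. Replacing $V_t(s_{t+1})$ by $V_t(s_t)$ changes this sum by $o(1)$. Moreover, $Q(s_t,a_t)=V_t(s_t)$ except at exploratory steps, whose total duration is $\epsilon h_n+o(1)$. Solving for $\sum\alpha_tr_t$ and dividing by $h_n$ gives the claim. \qed
\end{pf}

\subsection{Realizable learning curves}

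For given $\gamma,\epsilon,n$, we call a behavior of the learning curve \emph{realizable} if the following two statements hold.
\begin{itemize}
\item[(a)] For all Robbins--Monro rates and every initial state and Q-function, the behavior occurs with positive probability, once a finite initial period is discarded.
\item[(b)] There are a nonempty open set $U$ of pairs of Q-functions and a constant $\Lambda$ with the following property. From $U$ and any state, the behavior occurs from time zero with probability at least $1-\Lambda\sum\alpha_t^2$ under Robbins--Monro rates. Under a small constant rate $\alpha$, it occurs throughout the first $e^{1/(\Lambda\alpha)}$ steps with probability at least $1-e^{-1/(\Lambda\alpha)}$.
\end{itemize}

\begin{thm}\label{main}
Assume Eq.~(\ref{H}). Let $\Gamma:\mathbb R\to W$ be continuous with period $1$, and let $\delta>0$. For every $\gamma<1$ sufficiently close to $1$, every $\epsilon\in(0,\epsilon_0(\gamma))$, and every $n\ge n_0(\gamma,\epsilon)$, the following behavior is realizable. There is an increasing bi-Lipschitz bijection $\chi$ of $[0,\infty)$, which may depend on the run, such that
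\[
|\bar r_h(\tau)-\Gamma(\chi(\tau))|\le\delta\qquad\text{for all }\tau\ge0\text{ and }1\le h\le h_n .
\]
\end{thm}

For example, two agents in a harmony game can move back and forth forever between rewards near $R$ and rewards near $S$.

The two theorems also identify the possible limit sets. The set of limit points of $\bar r_{h_n}$ is compact and connected, and by Theorem~\ref{converse} it lies near $W$. Conversely, every compact connected subset of the convex set $W$ is a Hausdorff limit of closed polygons in $W$. Thus, letting $n\to\infty$, then $\epsilon\to0$, and then $\gamma\to1$, the limit sets are exactly the nonempty compact connected subsets of $W$.

We derive Theorem~\ref{main} from a quantitative statement.

\begin{thm}\label{program}
Assume Eq.~(\ref{H}). Let $v_1,\dots,v_p\in W$ and $\delta>0$. For every $\gamma<1$ sufficiently close to $1$ and every $\epsilon\in(0,\epsilon_0(\gamma))$, there is a constant $n_1$ with the following property.

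Let $N\ge\max(p,2)$, let $F:\{0,1\}^N\to\{0,1\}^N$ have a Boolean circuit of size at most $N^2$, and let $x^0\in\{0,1\}^N$. Let $J_i$ be the set of $j\le p$ such that bit $j$ of $F^i(x^0)$ is $1$, and assume $J_i\cap J_{i+1}\neq\emptyset$ for all $i$. Then, for every $n\ge n_1\log N$, the following behavior is realizable. There are times $0=\sigma_0<\sigma_1<\cdots$, whose gaps are bounded and at least $1$, such that
\[
\mathrm{dist}\bigl(\bar r_h(\tau),\conv\{v_j:j\in J_i\cup J_{i+1}\}\bigr)\le\delta
\]
for all $\tau\in[\sigma_i,\sigma_{i+1}]$ and $1\le h\le h_n$.
\end{thm}

To obtain Theorem~\ref{main}, choose $p$ so that $\Gamma$ varies by at most $\delta/2$ on intervals of length $1/p$, and put $v_j=\Gamma(j/p)$. Apply Theorem~\ref{program} with accuracy $\delta/2$ to a map $F$ that generates $J_{2i}=\{i\}$ and $J_{2i+1}=\{i,i+1\}$ modulo $p$. Idle bits can be added to meet the size bound. Finally, interpolate $\chi(\sigma_i)=i/(2p)$ linearly.

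Next take $p=2$, and let $F$ be a counter that stops when it is full, generating $\{1\},\dots,\{1\},\{1,2\},\{2\},\{2\},\dots$. With $N=\lfloor e^{n/n_1}\rfloor$ and $n$ large, the reward stays near $v_1$ for a learning time of at least $2^{N/2}$, and then moves to $v_2$ for good. Thus the FH reward $(R+P)/2$, when it exceeds $S$, can persist for a time doubly exponential in $n$ and then give way to cooperation. Cooperation can also collapse after an equally long plateau.

The rest of the paper proves Theorem~\ref{program}.

\section{Construction of the strategies \label{construction}}

We choose $\gamma$ first, then $\epsilon$, then a large integer $k$ proportional to $n$, and finally $\eta$. A positive affine change of $r$, with the corresponding change of $Q$, does not affect play. We may therefore assume
\[
r(C,C)=0,\qquad r(D,D)=-1,\qquad u=-\kappa,\quad 0<\kappa\le1 .
\]
We call joint actions \emph{letters}, and write $c=(C,C)$ and $d=(D,D)$. After a small perturbation, each $v_j$ is the average reward of a finite word $w_j$ that contains a letter other than $c$. We may also assume that all components of the $v_j$ exceed $-\theta'$, where $0<\theta'<\theta<\kappa$. Put
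\begin{gather*}
m=\Bigl\lfloor\frac{\log(1-\theta)}{\log\gamma}\Bigr\rfloor,\qquad L=\lceil(1-\gamma)^{-2}\rceil,\qquad K=3L+\max_j|w_j|+p+10,\\
q=1-\epsilon+\epsilon/\nu,\qquad\beta=\gamma q,\qquad M=\lceil\epsilon^{-4}\rceil,\qquad f=(\epsilon/\nu)^{4k+2}.
\end{gather*}
Here $q$ is the probability of playing the greedy action. Deviations will be answered by the \emph{punishment word} $d^mc^{L-m}$, following Fudenberg and Maskin \cite{FM}. Recognizable words will let a bounded memory identify the phase of play, as in Ref.~\cite{BCS}.

\subsection{Words with a prescribed cost}

Let $r_\epsilon(a,b)$ be the expected reward of $a$ against an opponent whose greedy action is $b$. Put $\lambda=r_\epsilon(C,C)-r_\epsilon(D,D)\in[1/2,3/2]$. For a word $y=y_0y_1\cdots$ over $\{c,d\}$, define
\[
\cost(y)=\lambda\sum_{t:\,y_t=d}\beta^t .
\]
Every $x_0\in[2,8G+3]$ is the cost of an infinite word, obtained by a variant of R\'enyi's expansion \cite{Renyi}. If $x_t\ge2$, write $d$ and put $x_{t+1}=(x_t-\lambda)/\beta$. Otherwise write $c$ and put $x_{t+1}=x_t/\beta$. For $\beta$ near $1$, all $x_t$ lie in $[1/2,8G+3]$.

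We call these words \emph{expansions}. An expansion begins with $d$, and its runs of $c$ have length at most $L$. For small $\epsilon$, the $\gamma$-discounted number of letters $d$ in any of its tails is at most $16G+7$.

\subsection{Phases of play}

There will be at most $2^k$ \emph{circuit gates} and $p$ \emph{output gates}, each owned by one agent. The circuit gates receive distinct \emph{names}
\[
d\,o_1\cdots o_k\,c^{K+2}d,\qquad o_i\in\{c^Kd\,c^{K+1}d,\ c^{K+1}d\,c^Kd\},
\]
and output gate $j$ receives the name $d\,c^{K+2+j}d$. A history ends with at most one name. Two occurrences of names overlap in at most one letter, because a name contains a run of $K+2$ or more letters $c$ only at its end.

We assign a \emph{phase} to every history. The empty history has the phase $z_m$ defined below. A history that ends with the name of a gate has that gate as its phase. In all other cases the phase evolves by the following rules.

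\emph{Base phases.} The phases $z_0,\dots,z_{m-1}$ prescribe $d$, and $z_m$ prescribes $c$. The letters $c$ and $d$ lead from $z_l$ to $z_{\min(l+1,m)}$. All other letters lead to $z_0$.

\emph{Scripts.} A script prescribes a finite word over $\{c,d\}$, letter by letter. The prescribed letter advances the script, the other letter of $\{c,d\}$ leads to $z_m$, and all remaining letters lead to $z_0$.

\emph{Modes.} Mode $j$ has an age $t$, initially $0$, and a position $l$, initially $L$. If $l<L$, it prescribes letter $l+1$ of the punishment word. If $l=L$, it prescribes letter $t+1$ of $w_jw_j\cdots$. The prescribed letter changes $l$ to $\min(l+1,L)$, and any other letter sets $l=0$. At age $M$ the phase becomes $z_{\min(l,m)}$. If $c$ is played three times in a row while $d$ is prescribed, the mode is abandoned for $z_m$.

\emph{Gates.} At a gate owned by A, agent B is prescribed $C$, and A may choose $C$ or $D$. For $a\in\{C,D\}$, the letter $(a,C)$ starts a script called \emph{branch} $a$. The letter $(C,D)$ starts a \emph{tuning script}, which consists of the punishment word and a prefix $y$ of an expansion, and ends in $z_m$. All other letters lead to $z_0$. Gates owned by B are defined symmetrically.

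Branch $a$ begins with a prefix of an expansion $y^a$, which is the same for all gates. There are three types of branches.
\begin{itemize}
\item A \emph{wire} is such a prefix followed by the name of a circuit gate of the other agent, called the \emph{input}. At a circuit gate the prefix has length $k$. At an output gate its length is the least $k'$ with $q^{2k'}\le f$.
\item A \emph{dead end} is the prefix of length $k$, ending in $z_m$.
\item One branch of output gate $j$ is the prefix of length $\lceil\epsilon^{-1/2}\rceil$, ending in mode $j$. Its other branch is a wire.
\end{itemize}
All scripts will have length $O(k)$. An action is \emph{admissible} if it is prescribed, or if it is one of the owner's two choices at a gate.

\begin{lem}\label{memory}
(i) If a history ends with $c^K$, its phase is $z_m$ or lies in the name part of a wire. If it ends with $c^{K+3}$, its phase is $z_m$.

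(ii) A name can be completed only by the last letter of a wire, or by $d$ played in phase $z_m$.

(iii) There is a constant $n_2=n_2(\gamma,\epsilon)$ such that, for $n\ge n_2k$, the phase of a history of length at least $n$ depends only on its last $n$ letters.
\end{lem}

\begin{pf}
No name is completed during a run of $c$. Such a run leaves a gate in one step, a script outside a name part within $L+2$ steps, and a mode within $L+|w_j|+4$ steps. It takes any base phase to $z_m$ within $m$ steps. In a name part, it either follows a run of the name or leads to $z_m$. The runs of a circuit name have length $K$ or $K+1$, except the last, which has length $K+2$. This proves (i) and (ii).

A name determines the phase regardless of the past. Without names, the phase becomes a base phase within $M+O(k)$ steps, and $m$ steps later it is determined by the last $m$ letters. This proves (iii). \qed
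\end{pf}

We set $k=\lfloor n/n_2\rfloor$, so that every state has a phase. Many states share each phase, and Q-learning treats them separately.

\subsection{Stability of the admissible actions}

Consider the Bellman equation of one agent in which the maximum is restricted to admissible actions. Suppose that the opponent is $\epsilon$-greedy, and that its greedy action is the admissible one that maximizes, or minimizes, the right-hand side. Both versions are monotone $\gamma$-contractions. Denote their solutions by $Q^+$ and $Q^-$, respectively.

\begin{lem}\label{incentive}
For $\gamma$ near $1$ and then $\epsilon$ small, $Q^+(s,a)\le Q^-(s,a')-(\kappa-\theta)/4$ whenever $a$ is inadmissible and $a'$ is admissible at $s$.
\end{lem}

\begin{pf}
Keep all words fixed and remove exploration from the equations. This changes $Q^\pm$ by at most $2G\epsilon/(1-\gamma)^2$, so it suffices to find a gap of $(\kappa-\theta)/2$ without exploration. In that case, $Q^\pm(s,a)$ are discounted rewards of plays in which every action, except possibly $a$, is admissible. In this proof only, $O(1)$ and $o(1)$ refer to $\gamma\to1$.

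Let $Z=-(1-\gamma^m)/(1-\gamma)$, so that $(1-\gamma)Z\to-\theta$. By Lemma~\ref{memory}(ii), an inadmissible action of one agent completes no name. It is therefore followed by the punishment word, and the continuation is worth $Z+o(1)$.

Suppose first that the phase lies in the $d$-part of a punishment. Admissible play is then worth at least $Z-o(1)$, because $\gamma^{L-m}/(1-\gamma)\to0$. A deviation is worth at most $-\kappa+\gamma Z+o(1)=Z-(\kappa-\theta)+o(1)$.

From any other phase, admissible play is worth at least $-\theta'/(1-\gamma)-O(1)$. Indeed, each gate, piece of an expansion, or name contributes $O(1)$, successive gates are more than $L$ steps apart, and at most one mode occurs. A deviation is worth at most $G+\gamma Z+o(1)$. The difference tends to infinity because $\theta'<\theta$. \qed
\end{pf}

\subsection{Tuning of the gates}

Call a phase \emph{static} if it is neither a gate nor part of a wire. By Lemma~\ref{memory}(ii), play cannot leave the static phases as long as one agent follows the prescriptions. Hence $Q^+=Q^-$ at the admissible action of a static phase $z$, and we denote this value by $V(z)$. A script with word $y$ that ends in a static phase $z$ has the value
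\begin{equation}
V(z_m)-\cost(y)+\beta^{|y|}\bigl(V(z)-V(z_m)\bigr). \label{script}
\end{equation}
This follows by induction, since any deviation of the opponent leads to $z_0$. In particular, a tuning script is worth $V(z_0)-\beta^L\cost(y)$.

Let $\omega=\gamma\beta^L\epsilon/\nu$. Take $\cost(y^D)=4G+3$ and $\cost(y^C)=4G+3+x$, where $x$ satisfies
\begin{gather}
r_\epsilon(C,C)-r_\epsilon(D,C)-\beta x\in[4\omega,5\omega], \label{balance}\\
\Delta:=(1-\epsilon)\bigl[r(C,C)-r(C,D)-\gamma x\bigr]\neq0. \label{Delta}
\end{gather}
The first condition allows an interval of $x$, and the second excludes only one point. Eq.~(\ref{balance}) makes the owner of a gate nearly indifferent, whereas $\Delta$ measures how much the other agent cares about the owner's choice. This is possible even when the rewards are identical, because each agent's target accounts for the opponent's exploration but not for its own.

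Label branch $C$ by $1$ and branch $D$ by $0$ if $\Delta>0$, and the other way around if $\Delta<0$. The \emph{value} of a gate at a state is the label of the owner's greedy action. Consider the entry of the non-owner for the action $C$. If both branches were the infinite scripts $y^a$, its target would be
\begin{equation}
v_*+|\Delta|\cdot(\text{value of the gate}) \label{signal}
\end{equation}
for a constant $v_*$ with $|v_*|\le G/(1-\gamma)$.

Now start at a state of a gate and follow one of its wires to the input. This takes $\ell$ letters, including the letter played at the gate. For circuit gates $\ell\le(2K+5)k$. For output gates, $\ell$ is to be replaced by a larger length, which is also $O(k)$. The owner's entries along this path form a \emph{chain} $e_\ell,\dots,e_0$, with $e_\ell$ at the gate and $e_0$ at the input.

Define nominal values by $\hat Q(e_0)=v_*$ and the Bellman recursion along the chain, using the static values $V$ off the chain. This recursion has the form $\hat Q(e_l)=\mathrm{const}_l+\beta\hat Q(e_{l-1})$. For a branch without a wire, $\hat Q$ is computed from static values alone. By Eq.~(\ref{script}), the two nominal values at a gate satisfy
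\[
\hat Q(C)-\hat Q(D)=r_\epsilon(C,C)-r_\epsilon(D,C)-\beta x-\omega\cost(y)+\mathrm{err}.
\]
The error does not depend on $y$. It is at most $4G\gamma^{\min(k,\epsilon^{-1/2})}/(1-\gamma)\le\omega/2$ in absolute value. Therefore, for either choice of $\vartheta=\pm1/2$, we can truncate an expansion of cost in $[3,6]$ after $O(k)$ letters so that
\begin{equation}
\hat Q(\text{branch }0)-\hat Q(\text{branch }1)=\beta^\ell|\Delta|\vartheta',\qquad|\vartheta'-\vartheta|\le1/16. \label{tuning}
\end{equation}

Let $x_1$ and $x_0$ be the inputs on the two branches, where a branch without a wire counts as $0$. The intended function of the gate is $x_1\wedge\neg x_0$ for $\vartheta=1/2$, and $x_1\vee\neg x_0$ for $\vartheta=-1/2$. These include the copy and NOT gates, and they generate all Boolean functions. Each output gate is a NOT gate with its mode on branch $1$.

\subsection{The circuit \label{circuit}}

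The circuit contains a \emph{ring} of $8I$ gates, where $I=2^{k-4}$. Gate $j$ copies gate $j-1$ for $j\ge2$, and gate $1$ negates gate $8I$. Agent A owns the even gates. Writing $g_j$ for the value of gate $j$, define the two clock signals
\[
\phi=g_{5I}\wedge\neg g_{8I},\qquad\phi'=\neg g_{5I}\wedge g_{8I}.
\]

Let $F'$ act on $N+k^2$ bits. It increments a counter held in the last $k^2$ bits, and applies $F$ to the first $N$ bits whenever the counter overflows. Two registers $x$ and $x'$ are connected bitwise in the usual master--slave manner:
\begin{equation}
\begin{aligned}
x'&\leftarrow(\phi\wedge F'(x))\vee\bigl(x'\wedge(F'(x)\vee\neg\phi)\bigr),\\
x&\leftarrow(\phi'\wedge x')\vee\bigl(x\wedge(x'\vee\neg\phi')\bigr).
\end{aligned} \label{latch}
\end{equation}
Output gate $j$ reads bit $j$ of $x$ through one NOT gate and a line of $k$ copy gates. We give all these gates to A and insert a copy gate of B into every connection. If $n_1$ is large, at most $2^{k/4}$ gates lie outside the ring.

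\section{Dynamics of Q-learning \label{dynamics}}

\subsection{Initial Q-function and propagation of signals}

Freeze the gates as follows. Put $g_j=1$ for $j<2I$ and $g_j=0$ for $j\ge2I$, so that $\phi=\phi'=0$. Let both registers hold $x^0$ and the counter value $0$. Give every other gate the value of its intended function. Let $Q^0$ be the pair of optimal Q-functions against the resulting fixed $\epsilon$-greedy strategies. By monotonicity and Lemma~\ref{incentive}, $Q^-\le Q^0\le Q^+$.

Let $U$ be the open $\eta$-neighborhood of $Q^0$. From now on, we start in $U$ and work on $\mathcal E_\eta$. For an entry of a chain, put
\[
\xi(e_l)=\frac{\tilde Q(e_l)-\hat Q(e_l)}{\beta^l|\Delta|}.
\]
A chain is \emph{settled at} $x\in\{0,1\}$ if $|\xi(e_l)-x|\le\frac1{16}\bigl(1+\frac{l+1}{\ell+1}\bigr)$ for all $l$.

\begin{lem}\label{chain}
For large $k$ and small $\eta$, the following hold at all times.

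(i) All greedy actions are admissible, with a margin that does not depend on $\eta$.

(ii) In the units of $\xi$, the target of $e_0$ is within $1/16$ of the value of the input at the state of $e_0$. For $l\ge1$, the target of $e_l$ is $\xi(e_{l-1})+o(1)$. All $\xi$ lie in $[-1/8,9/8]$. Initially, each $\xi$ is within $1/16$ of the frozen value of the input.

(iii) While the input keeps the value $x$, a chain settled at $x$ remains so. Any chain whose entries have frequency at least $\rho$ becomes settled at $x$ within a learning time $\ell^2/\rho$.

(iv) If the settled chains and the wireless branches at a state of a gate determine its intended function, then the gate has that value at that state, with a margin that does not depend on $\eta$.
\end{lem}

\begin{pf}
(i) Let $w=o(1)$ bound $|Q-\tilde Q|$, and put $\zeta=\eta+w/(1-\gamma)$. Suppose $Q^--\zeta\le\tilde Q\le Q^++\zeta$. By Lemma~\ref{incentive}, the greedy actions are admissible. Hence each target lies within $\gamma(\zeta+w)\le\zeta$ of $[Q^-,Q^+]$, and the bounds persist after the update.

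(ii) By these bounds, $\max_aQ(s,a)=V(z)+o(1)$ at every state with a static phase $z$. This gives the targets for $l\ge1$. At the start of branch $a$ of a circuit gate, the admissible entries of $Q^\pm$ equal $V(z_m)-\cost(y^a)+O(\gamma^k)$. Thus the target of $e_0$ differs from Eq.~(\ref{signal}) by at most $|\Delta|/20+o(1)$. The same calculation applies to $Q^\pm$ and $Q^0$, which proves the remaining claims.

(iii) Suppose that $e_{l-1}$ is within its tolerance, or that $l=0$. Then the target of $e_l$ lies inside the tolerance interval of $e_l$, at a distance of at least $1/(32(\ell+1))$ from its ends. Hence $e_l$ cannot leave this interval, and it enters once the rates of its updates add up to $\log(36(\ell+1))$. Now sum over $l$.

(iv) Let $\xi^1$ and $\xi^0$ be the normalized entries of the two branches at the gate. A branch without a wire has $\xi=o(1)$. By Eq.~(\ref{tuning}), the value of the gate is decided by the sign of $\xi^1-\xi^0-\vartheta'+o(1)$. Take $\vartheta=1/2$. If $x_1=1$ and $x_0=0$ are settled, then $\xi^1-\xi^0\ge3/4$. If either $x_1=0$ or $x_0=1$ is settled, then $\xi^1-\xi^0\le1/4$. The case $\vartheta=-1/2$ is symmetric. \qed
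\end{pf}

\subsection{Oscillation of the ring}

Different entries are updated at very different frequencies, and these frequencies change with the strategies. We must show that the ring nevertheless runs slowly compared with the registers.

A state is a \emph{core state} if it can be reached from a circuit gate by following gates and wires for at least $n$ steps. A chain that starts at a core state consists of core states. Following only the ring gives one core state for each position on the ring, which we call its \emph{ring state}.

\begin{lem}\label{rates}
For small $\epsilon$ and large $k$, there are $H$, $\rho_->0$, and $\rho_+(1),\dots,\rho_+(8I)$ with
\[
\sum_j\rho_+(j)\le\mathrm{const}\cdot2^{3k/2}\rho_-,
\]
where the constant does not depend on $k$, and with the following property. Start at any state, and let the greedy actions be admissible, depending on the history in any way. Then, at step $H$, each entry of each core state is updated with probability at least $\rho_-$, and the ring state of gate $j$ is visited with probability at most $\rho_+(j)$.
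\end{lem}

The proof is given in \ref{app_rates}. The lemma applies to Q-learning by Lemma~\ref{chain}(i), since $Q$ changes by only $o(1)$ in $H$ steps. In particular, core chains settle within $\tau_s=\ell^2/\rho_-$.

Put $\psi_j=2g_j-1$, where $g_j$ is evaluated at the ring state. On the ring chain of gate $j$, put $Y_{j,l}=\xi(e_l)-\vartheta'$ for $j\ge2$, and $Y_{1,l}=-\xi(e_l)-\vartheta'$. Extend these to all integers $j$ by $\psi_{j+8I}=-\psi_j$ and $Y_{j+8I,l}=-Y_{j,l}$. Then $|Y|\le1$, and for every $j$:
\begin{itemize}
\item the target of $Y_{j,0}$ lies in $\psi_{j-1}\cdot[3/8,5/8]$;
\item the target of $Y_{j,l}$ is $Y_{j,l-1}+o(1)$ for $l\ge1$;
\item $\psi_j$ is the sign of $Y_{j,\ell}+o(1)$.
\end{itemize}
Let $\Omega_i$ be the set of $Y$ such that, for all $l$,
\[
Y_{j,l}\le-\tfrac18\ \ \text{if }iI<j\le(i+7)I,\qquad Y_{j,l}\le0\ \ \text{if }(i+7)I<j\le(i+8)I .
\]
By Lemma~\ref{chain}(ii), the process starts in $\Omega_2$. The next proof follows a single sign change around the ring, an idea familiar from cyclic feedback systems \cite{MPS}.

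\begin{lem}\label{clock}
For large $k$ and small $\eta$, if $Y\in\Omega_i$ at some time, then $Y\in\Omega_{i+1}$ after a learning time between $2^{k/3}\tau_s$ and $I\tau_s+1$. Meanwhile, $\psi_j=-1$ for $(i+1)I<j\le(i+7)I$.
\end{lem}

\begin{pf}
Shifting indices and time, assume that $i=0$ and that the starting time is $0$. Suppose that the claim fails along a sequence of trajectories with $\eta\to0$. By Lemma~\ref{noise}(ii) and the Arzel\`a--Ascoli theorem, we may assume that $Y$, the accumulated update rates, and the accumulated rate-weighted targets converge locally uniformly to Lipschitz functions. The limit starts in $\Omega_0$ and satisfies, almost everywhere,
\[
\dot Y_{j,l}=\rho_{j,l}(\tau)\,(Y_{j,l-1}-Y_{j,l}),\qquad\rho_-\le\rho_{j,l}\le1,\qquad\rho_{j,0}\le\rho_+(j).
\]
Here $Y_{j,-1}$ denotes the limiting target. It is bounded by $5/8$, and lies in $\mathrm{sgn}(Y_{j-1,\ell})\cdot[3/8,5/8]$ wherever $Y_{j-1,\ell}\ne0$. It suffices to prove the claim for the limit, with strict inequalities.

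Let $t_0=0$, and let $t_j$ be the first zero of $Y_{j,\ell}$ for $1\le j\le7I$. All entries of chain $j$ stay at or below $-1/8$ until $t_{j-1}$, and none can reach zero before $Y_{j,0}$ does. Hence
\begin{equation}
t_j-t_{j-1}\ge\max\{1/(16\rho_+(j)),\,1/16\}. \label{delay}
\end{equation}

Restrict time to $(0,t_{I+1})$, where $Y_{7I,\ell}<0$. A nonpositive entry with a negative target becomes negative at once. By induction, all entries of chains $7I+1,\dots,8I$ are negative, and so $Y_{0,\ell}>0$.

Consider an entry that starts negative, and whose target is negative up to some time and positive afterwards. Then $Y\exp(\int\rho)$ first decreases and then strictly increases, so the entry changes sign at most once. By induction, this applies to all entries of chains $1,\dots,I$. The argument of Lemma~\ref{chain}(iii) shows that a chain whose input has had a fixed sign for a time $\tau_s$ has all its entries of that sign, with absolute value at least $1/4$. Thus $t_j\le t_{j-1}+\tau_s$ for $j\le I$. On the other hand, Eq.~(\ref{delay}), the Cauchy--Schwarz inequality, and Lemma~\ref{rates} give
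\[
t_I\ge\frac{I^2}{16\sum_j\rho_+(j)}\ge\mathrm{const}\cdot\frac{2^{k/2}}{\rho_-}>2^{k/3}\tau_s .
\]

Now consider the time $t_I+1/32<t_{I+1}$. Chains $1,\dots,I$ are positive, so chains $8I+1,\dots,9I$ are negative. Chains $I+1,\dots,8I$ had negative inputs on $(0,t_I)$. They were therefore at most $-1/4$ at $t_I$, and are now at most $-3/16$. Hence $Y$ lies in the interior of $\Omega_1$. Moreover, $Y_{j,\ell}\le-1/8$ has held throughout for $I<j\le7I$. \qed
\end{pf}

The sets $\Omega_i$ and $\Omega_{i+8}$ are a positive distance apart, so the Q-functions never converge.

\subsection{Operation of the registers}

Call the passage from $\Omega_i$ to $\Omega_{i+1}$ \emph{tick} $i$, and count ticks modulo $16$. By Lemma~\ref{clock},
\[
g_{8I}=\begin{cases}0&\text{in ticks }1\text{--}6,\\1&\text{in ticks }9\text{--}14,\end{cases}\qquad
g_{5I}=\begin{cases}1&\text{in ticks }6\text{--}11,\\0&\text{in ticks }14\text{--}19.\end{cases}
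\]
These statements concern ring states, whereas the registers read the two gates at other core states. However, following the ring from any state for $k$ gates leads to a ring state, because $k\ell\ge n$. For gates $8I-k$ and $5I-k$, Lemma~\ref{clock} gives the same values in the same ticks, since $k<I$. The intermediate gates are copy gates. Hence the displayed values hold at all core states, apart from a delay of at most $k\tau_s$ at the start of each range. There is no delay at time zero, when the chains are already settled.

It follows that $\phi$ is forced to $1$ in tick $6$ and to $0$ in ticks $9$--$19$. Similarly, $\phi'$ is forced to $1$ in tick $14$ and to $0$ in ticks $1$--$11$. At other times we treat these signals as unknown, as in ternary hazard analysis \cite{Eichelberger}. A tick is longer than $(k+2\cdot2^{k/4})\tau_s$. Thus, by Lemma~\ref{chain}(iii) and (iv), forced values propagate through all gates outside the ring, at all core states, within one tick.

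Consider one feedback loop in Eq.~(\ref{latch}). If its clock signal is $1$ and its data input is fixed, the loop settles at the data. Once settled, it remains so as long as either its clock signal is settled at $0$ or its data input is settled at the stored bit. Indeed, in both cases every gate of the loop is determined by settled chains, so Lemma~\ref{chain}(iii) and (iv) apply from one update to the next.

Suppose that $x$ is held by $\phi'=0$ at the start of tick $2$, as it is at time zero. Then $x$ is held through tick $11$, and $F'(x)$ is settled from tick $4$ on. The register $x'$ acquires $F'(x)$ by the end of tick $6$. It is held by its data through tick $11$, and by $\phi=0$ in ticks $10$--$19$. In the same way, $x$ acquires $x'$ by the end of tick $14$, is held by its data through tick $19$, and is held by $\phi'=0$ from tick $18$ on. Therefore every $16$ ticks apply $F'$ once, and the bits of $x$ that do not change remain settled throughout.

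It remains to pass from core states to all states of the output gates. The path from any state of output gate $j$ to bit $j$ of $x$ has $O(k)$ wires and ends at a core state. Using the frequency $\rho_0$, this path settles within a learning time $e^{O(k)}$. Successive applications of $F$ are separated by a learning time of at least $2^{k^2}$, and $h_n=e^{O(k)}$. Hence we can choose $\sigma_0=0$, and $\sigma_i$ shortly after the $i$-th application of $F$, such that the following holds on $[\sigma_i,\sigma_{i+1}+h_n]$:
\begin{equation}
\begin{aligned}
&\text{output gates in }J_i\cap J_{i+1}\text{ have the value }1\text{ at all their states,}\\
&\text{output gates outside }J_i\cup J_{i+1}\text{ have the value }0\text{ at all their states.}
\end{aligned} \label{outputs}
\end{equation}
The gaps $\sigma_{i+1}-\sigma_i$ are at least $1$, and they are bounded by Lemma~\ref{clock}.

\subsection{Resulting rewards}

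\begin{lem}\label{reward}
For small $\epsilon$ and large $k$, there is $H'$ with the following property. Let $J\subset\{1,\dots,p\}$ and $j_0\in J$. Suppose that during $H'$ steps the greedy actions are admissible, output gate $j_0$ has the value $1$, and all output gates outside $J$ have the value $0$. Then, from any state, the expected average reward over these steps is within $\delta/2$ of $\conv\{v_j:j\in J\}$.
\end{lem}

The proof is given in \ref{app_reward}. We can now complete the proof of Theorem~\ref{program}.

\begin{pf}
Include among the fluctuations the centered average of the next $H'$ rewards. By Eq.~(\ref{outputs}) and the margins in Lemma~\ref{chain}, Lemma~\ref{reward} applies with $J=J_i\cup J_{i+1}$ at every step in $[\sigma_i,\sigma_{i+1}+h_n]$. Averaging over a window shows that $\bar r_h(\tau)$ is within $\delta/2+o(1)$ of the required convex hull. Fix $\eta$ small enough. Lemma~\ref{noise}(i) then gives statement (b) in the definition of realizability. We take $\Lambda\ge\eta^{-2}$, so that the Robbins--Monro bound is trivial if $\alpha_0>\eta$.

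For statement (a), we steer the Q-functions by a finite play, as in Ref.~\cite{MS}. Suppose that both agents acted according to the frozen $\epsilon$-greedy strategies while still updating their Q-functions. Each would then face a finite discounted Markov decision process. In such a process, Q-learning converges almost surely to the optimal Q-function if the rates used by every entry have an infinite sum and a finite sum of squares \cite{WD,Tsitsiklis}. These conditions hold by Lemma~\ref{noise}, so $Q\to Q^0$.

Thus there are arbitrarily long finite plays after which $Q\in U$. Each has positive probability under the actual dynamics, because $\epsilon>0$. Choose one after which the remaining rates satisfy $\Lambda\sum\alpha_t^2<1$, and apply statement (b). \qed
\end{pf}

\section{Summary \label{summary}}

We characterized the long-run learning curves of two independent Q-learners, approximately and up to a change of speed, for patient agents with rare exploration and long memory. In every game satisfying Eq.~(\ref{H}), every closed curve of feasible, individually rational rewards can be followed forever, and long averages cannot stay away from that set. A list of the solutions of the Bellman optimality equation therefore does not exhaust the possible outcomes of learning, even in a harmony game with fully shared rewards. Nor does a plateau certify that learning has finished, even if its length is doubly exponential in the memory.

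These results describe what is possible rather than what is typical. The required memory is very long, and the probability that we guarantee from an arbitrary initial Q-function is extremely small. There is thus no conflict with the convergence observed for memory 1 in Ref.~\cite{Komatsu}. We do not know the shortest memory that permits such behavior, or whether the speed along the curve can also be prescribed.

\appendix

\section{Frequencies of the core states \label{app_rates}}

We prove Lemma~\ref{rates}. Constants may depend on $\gamma$ and $\epsilon$ but not on $k$. Here $\ell$ always refers to circuit gates, so $n/\ell$ is bounded.

\emph{Lower bound.} Consider a path that produces a given core state, and let $g$ be its last gate at or before the start of the final $n$ letters. The state can be produced from any history in three stages.

First write $c^{K+p+3}$. This has at least constant probability and leads to $z_m$. Next write the name of $g$. No other name is completed on the way, so this has probability at least $(\epsilon/\nu)^2fq^{2\ell}$. Finally follow the path, which takes at most $n+\ell$ letters and passes a bounded number of gates. Including the choice of the action to be updated, we may take
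\[
\rho_-=\mathrm{const}\cdot f\,q^{2(n+2\ell)}
\]
for every sufficiently large $H$.

\emph{Upper bound.} Let $\pi_t(g)$ be the supremum of the probability that the phase after $t$ steps is the gate $g$. The supremum is over initial states and admissible greedy choices. Put $\pi(g)=\limsup_t\pi_t(g)$.

Suppose that the name of a circuit gate $g$ has just been written. Each of its last $2k+1$ letters $d$ follows $c^K$. The probability that the name is written with all of them played in phase $z_m$ is at most $f$. Otherwise, by Lemma~\ref{memory}(i), one of them was played in the name part of a wire of some gate $g'$. In that case, $g$ is the first gate reached after $g'$.

Starting at the beginning of a wire of $g'$, consider the probability that play reaches the name part of that wire, and that the next gate is $g$, reached $i$ steps after $g'$. Let $m_i(g',g)$ be the sum of these probabilities over the wires of $g'$. It does not depend on the greedy choices, because there are no choices between gates. It does not depend on the earlier history, because names overlap in at most one letter. Only boundedly many $i$ are relevant, so
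\[
\pi(g)\le f+\sum_{g',i}\pi(g')\,m_i(g',g).
\]
To reach a name part, both agents must follow the whole prefix of the wire. Hence $\sum_{g,i}m_i(g',g)$ is at most $2q^{2k}\le1/2$ if $g'$ is a circuit gate, and at most $q^{2k'}\le f$ if $g'$ is an output gate. Summing over the circuit gates gives
\[
\sum_g\pi(g)\le2(2^k+p)f\le4\cdot2^kf .
\]

Let $i=\lfloor n/\ell\rfloor-1$. A visit to the ring state of gate $j$ requires that the phase was ring gate $j+i$ (modulo $8I$) exactly $i\ell$ steps earlier, and that a specified word followed. Each letter has conditional probability at most $q^2$. For large $H$, we may therefore take
\[
\rho_+(j)=\bigl(\pi(j+i)+f\bigr)q^{2(n-2\ell)} .
\]
It follows that $\sum_j\rho_+(j)\le\mathrm{const}\cdot2^kq^{-8\ell}\rho_-$. Since $\ell\le(2K+5)k$ and $K$ does not depend on $\epsilon$, we have $q^{-8\ell}\le2^{k/2}$ for small $\epsilon$. \qed

\section{Time spent in the modes \label{app_reward}}

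We prove Lemma~\ref{reward}. Here constants do not depend on $\epsilon$ or $k$. We omit boundary terms that remain bounded as $H'\to\infty$.

Call a step an \emph{attempt} if the history ends with $d\,c^{K+3}$. The phase is then $z_m$. To start mode $j$ from an attempt, the agents must write $c^{j-1}d$, take branch $1$, and follow $\lceil\epsilon^{-1/2}\rceil$ prescribed letters. Every start of a mode, except possibly the first, arises in this way from exactly one attempt. For $j_0$, the probability is at least $(\epsilon/\nu)^2/2$. For $j\notin J$, it is at most $\epsilon^3$, because branch $1$ is not greedy.

No name is completed during a mode. A mode is therefore left before age $M$ with probability at most $M\epsilon^6\le1/2$. Hence the expected number of mode starts is at most $2H'/M=O(\epsilon^4H')$, and the expected number of attempts is $O(\epsilon^2H')$. The expected time in modes outside $J$ is then at most $pM\epsilon^3\cdot O(\epsilon^2H')=O(\epsilon H')$.

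From any phase outside the modes, one deviation leads to $z_0$ within two steps. The prescribed word $d^mc^{K+3}$ then produces an attempt. Thus an attempt follows within $m+K+5$ steps with probability at least $\mathrm{const}\cdot\epsilon$. Comparing with the number of attempts, the expected time outside the modes is $O(\epsilon H')$.

Inside mode $j$, a departure from the prescription has probability at most $2\epsilon$ per step and affects at most $L+1$ steps. At all other steps, play follows $w_jw_j\cdots$. Consequently, all but an expected $O(\epsilon H')$ steps belong to complete copies of words $w_j$ with $j\in J$. The expected average reward is therefore within $O(\epsilon)$ of $\conv\{v_j:j\in J\}$. Choose $\epsilon$ small and then $H'$ large. \qed

\end{document}
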